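# Feasibility of sample average approximation for convex stochastic optimization problems with mixed expectation and per-scenario constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how likely a solution computed from $N$ samples is to violate the constraints of a new scenario when the same samples also enter expectation constraints. One linear expectation constraint can make this probability equal to one for all large $N$, in a convex problem with two variables whose sampled solutions converge. We then consider convex problems with $n$ first-stage variables, a Lipschitz recourse Lagrangian, and compact sets of decisions and multipliers. For these, a random perturbation of the cost vector and right-hand side at scale $1/N$ reduces the probability to $O((n+\log(1/\beta))/N)$ with confidence $1-\beta$. For the perturbation law used, the scale $1/N$ is necessary in the worst case.

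*Key words:* Sample average approximation, expectation constraints, scenario approach, violation probability

## 1. Introduction

A planner who buys generating capacity may have to serve the load in every scenario while meeting an emission target on average. This is a stochastic optimization problem with mixed expectation and per-scenario constraints (SOESC). Anitescu and Birge [1] gave conditions under which its sample average approximation (SAA) has first-stage solutions $x^N\in\mathbb R^n$ that converge with probability one. The planner also needs to know the probability $V(x^N)$ that the next scenario cannot be served at all. This paper asks whether the expectation constraints affect that probability.

For a convex problem with a deterministic objective and only per-scenario constraints, $E\,V(x^N)\le n/(N+1)$ [3]. Moreover, $V(x^N)=O((n+\log(1/\beta))/N)$ with confidence $1-\beta$, and this order is attained [4]. These results and their extensions [2, 10] rely on the solution being determined by a few of the samples. That property is lost once the problem contains a sample average.

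Feasibility bounds for a sample average objective require further structure: chain-constrained domains or an interior solution [13], linear recourse or a finite feasible set [6], or finite Vapnik–Chervonenkis dimension [11]. The bounds depend on that structure. The work on expectation constraints in [12, 17] does not address $V$. We know of no bound in terms of $n$ alone, even without expectation constraints.

We show that plain SAA admits no such bound: it can happen that $x^N$ converges while $V(x^N)=1$ for all large $N$ (Theorem 3). Under the convexity, compactness, and Lipschitz assumptions of Section 2, however, a random perturbation at scale $1/N$ restores the order found in [4] (Theorem 1). The resulting bound does not depend on the distribution, the size of the recourse problem, or the number of expectation constraints. Smaller perturbations cost a logarithmic term, which cannot be avoided in general (Theorem 4). Under the same assumptions, plain SAA has $V(x^N)=O(\log N/N)$ for almost every cost vector and right-hand side (Corollary 1).

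Our perturbation law and the use of a Jacobian come from objective perturbation in differential privacy [5], which assumes smooth losses and a strongly convex regularizer. Noise is also used to permit the reuse of a sample in [8]. We need only a one-sided comparison of Jacobians, so we can dispense with both assumptions. Expectation constraints add a skew-symmetric block that breaks even this comparison. The main new step handles that block by polynomial extrapolation in the number of violated scenarios.

## 2. Formulating sampled SOESC as a perturbed saddle point problem

As in [1], we consider

$$
\min_{x\in K_x,\ y(\omega)\in K_y} E\,\phi(x,y(\omega),\omega)\quad\text{s.t.}\quad E\,\psi(x,y(\omega),\omega)=0,\quad \Gamma(x,y(\omega),\omega)=0\ \ \forall\omega\in\Omega. \tag{1}
$$

Here $x\in\mathbb R^n$, and $\psi$ takes values in $\mathbb R^p$, where $p=0$ is allowed. Let $Z(\omega)$ be the set of $(x,y)\in K_x\times K_y$ with $\Gamma(x,y,\omega)=0$, and let $C(\omega)$ be its projection on the $x$ variables. We take $Z$, $\phi$, and $\psi$ to be measurable in $\omega$. Euclidean norms are written $|\cdot|$.

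**Definition** The *violation probability* of $x$ is $V(x)=P(x\notin C(\omega))$.

We fix a nonempty compact convex set $\Lambda\subset\mathbb R^p$ of multipliers. For $x\in C(\omega)$, the recourse Lagrangian is

$$
\ell(x,\lambda,\omega)=\min_{y:\,(x,y)\in Z(\omega)}\ \phi(x,y,\omega)+\lambda^T\psi(x,y,\omega).
$$

We assume the following.

**[A1]** The sets $K_x$ and $Z(\omega)$ are compact and convex, and the sets $C(\omega)$ have a common point. In $(x,y)$, the function $\phi$ is convex and continuous, and $\psi$ is affine.

**[A2]** There is $L>0$ such that, for every $\omega$, the function $\ell$ is $L$-Lipschitz in $x$ and in $\lambda$, separately, on $C(\omega)\times\Lambda$.

By [A1], $\ell$ is convex in $x$ and concave in $\lambda$. Given an i.i.d. sample $\omega_1,\dots,\omega_N$ and a vector $\xi=(c,b)\in\mathbb R^d$, where $d=n+p$, the perturbed SAA problem is

$$
\min_{(x,y_i)\in Z(\omega_i)}\ \frac1N\sum_{i=1}^N\phi(x,y_i,\omega_i)-c^Tx\quad\text{s.t.}\quad \frac1N\sum_{i=1}^N\psi(x,y_i,\omega_i)+b=0. \tag{2}
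$$

Plain SAA is the case $\xi=0$. With $C^N=\bigcap_{i\le N}C(\omega_i)$, we associate with (2) the problem

$$
\min_{x\in C^N}\ \max_{\lambda\in\Lambda}\ \ \frac1N\sum_{i=1}^N\ell(x,\lambda,\omega_i)-c^Tx+b^T\lambda. \tag{3}
$$

By compactness, (3) always has a saddle point. We denote its $x$-component by $x^N$.

Suppose that (2) has a solution with a Lagrange multiplier $\lambda\in\Lambda$, which is the kind of hypothesis made in [1]. Then $(x,\lambda)$ is a saddle point of (3). Indeed, $x$ minimizes the objective of (3) at $\lambda$, and inserting the optimal $y_i$ in the definition of $\ell$ shows that no other multiplier gives a larger value at $x$. When there is no such multiplier, (3) is a penalized version of (2). Our bounds cover both cases.

Let $\|\xi\|=\max(|c|,|b|)$. A *perturbation at scale* $\sigma>0$ is a random $\xi$, independent of the sample, with density

$$
\rho_\sigma(\xi)=\text{const}\cdot\sigma^{-d}e^{-\|\xi\|/\sigma}.
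$$

It satisfies $E\|\xi\|=d\sigma$. The perturbed saddle point has duality gap at most $\|\xi\|(\operatorname{diam}K_x+\operatorname{diam}\Lambda)$ in the unperturbed problem (3). For fixed dimensions and $\sigma=L/N$, this is of smaller order than the usual sampling error $N^{-1/2}$.

We first reduce to smooth data.

**Lemma 1.** *(a) For each sample, (3) has a unique saddle point for almost every $\xi$.*

*(b) For $\delta>0$ there are smooth convex–concave functions $\ell_\delta(\cdot,\cdot,\omega)$ on $\mathbb R^n\times\mathbb R^p$ with the following properties. They are $L$-Lipschitz in each argument, and their second derivatives are bounded uniformly in $(x,\lambda,\omega)$. Let $x^N_\delta$ solve (3) with $\ell_\delta$ in place of $\ell$ and with $\frac\delta2(|x|^2-|\lambda|^2)$ added to the objective. Whenever the saddle point of (3) is unique,*

$$V(x^N)\le\liminf_{\delta\to0}V(x^N_\delta).$$

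**Proof** (a) Let $z$ and $z'$ be saddle points for $\xi$ and $\xi'$. Adding their saddle inequalities gives $(\xi-\xi')^T(z-z')\ge0$. Along any line parallel to the $j$th axis, the coordinate $z_j$ is therefore a monotone multifunction of $\xi_j$, and so it is single valued outside a countable set. The solution map has a closed graph, and Fubini's theorem gives the claim.

(b) Suppressing $\omega$, set

$$
\ell'(x,\lambda)=\min_{x'\in C}\,[\ell(x',\lambda)+L|x-x'|],\qquad \ell''(x,\lambda)=\max_{\lambda'\in\Lambda}\,[\ell'(x,\lambda')-L|\lambda-\lambda'|].
$$

Each step preserves convexity in $x$, concavity in $\lambda$, the Lipschitz constants, and the values on $C\times\Lambda$. Let $\ell_\delta$ be the convolution of $\ell''$ with a smooth probability density supported in the ball of radius $\delta$. It has the stated regularity.

The modified objectives converge uniformly on the compact set $C^N\times\Lambda$. Every limit point of their saddle points is thus a saddle point of (3), so $x^N_\delta\to x^N$. Finally, $V$ is lower semicontinuous by Fatou's lemma, because the sets $C(\omega)$ are closed. □

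By Lemma 1 and Fatou's lemma, an upper bound on $P(V(x^N_\delta)>v)$ or on $E\,V(x^N_\delta)$ that does not depend on $\delta$ also holds for $x^N$.

## 3. Comparison of perturbed saddle point problems

**Assumption** In this section, (3) is the smoothed and regularized problem of Lemma 1, and $\xi$ has density $\rho=\rho_\sigma$. We drop the index $\delta$.

**Notation** We set

$$\epsilon=\frac{L}{N\sigma},\qquad r=2\min(n,p).$$

For a smooth convex–concave function $g$ of $z=(x,\lambda)$, let $T_g=(\nabla_xg,-\nabla_\lambda g)$. Its Jacobian is $H_g+W_g$, where

$$
H_g=\begin{pmatrix}\nabla^2_{xx}g&0\\0&-\nabla^2_{\lambda\lambda}g\end{pmatrix}\succeq0,\qquad W_g=\begin{pmatrix}0&\nabla^2_{x\lambda}g\\-\nabla^2_{\lambda x}g&0\end{pmatrix}.
$$

Let $\mathcal W$ be the space of skew-symmetric matrices with this block form. We write $W_\omega$ for $W_g$ when $g=\ell(\cdot,\cdot,\omega)/N$.

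Fix the sample. Let $T$ be the map $T_g$ for the objective of (3) at $\xi=0$. It is strongly monotone. Let $z(u)=(x(u),\lambda(u))$ be the Euclidean projection of $u\in\mathbb R^d$ onto $C^N\times\Lambda$. We use Robinson's normal map [15],

$$F(u)=T(z(u))+u-z(u).$$

The projection is the nonexpansive gradient of a convex function, and it acts on the two blocks separately. For almost every $u$, its Jacobian $Q$ therefore exists, is symmetric and block diagonal, and satisfies $0\preceq Q\preceq I$. For such $u$ and any $d\times d$ matrix $B$, define

$$J_u(B)=\det\big[(\nabla T(z(u))+B)\,Q+I-Q\big].$$

**Lemma 2.** *If $W\in\mathcal W$ and $H\succeq0$, then $0\le J_u(W)\le J_u(W+H)$. On $\mathcal W$, the function $J_u$ is a polynomial of degree at most $r$.*

**Proof** For the inequalities we may assume by continuity that $Q\succ0$. Then $J_u(W+H)=\det(A+H)\det Q$, where $A=\nabla T+W+Q^{-1}-I$ has a positive definite symmetric part. All real eigenvalues of $A$ are positive, so $\det A>0$. For any vector $h$ we have $h^TA^{-1}h\ge0$, and hence

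$$\det(A+hh^T)=(1+h^TA^{-1}h)\det A\ge\det A.$$

Adding $H$ one rank-one term at a time proves the inequalities.

Since $Q$ is block diagonal, $W$ affects only the two off-diagonal blocks of the matrix defining $J_u$. Each term of the determinant contains at most $\min(n,p)$ entries from each of these blocks. □

**Lemma 3.** *Fix the sample. Let $g$ be smooth and convex–concave, with $\|T_g\|\le\gamma$ everywhere. Let $x^g$ solve (3) after $g$ is added to its objective. For every Borel set $U\subset\mathbb R^n$,*

$$
\int \mathbf 1\{x(u)\in U\}\,J_u\big(W_g(z(u))\big)\,\rho(F(u))\,du\ \le\ e^{\gamma/\sigma}\,P_\xi(x^g\in U).
$$

*Equality holds when $g=0$ and $\gamma=0$.*

**Proof** The saddle point is the unique $z$ for which $\xi-T(z)-T_g(z)$ is normal to $C^N\times\Lambda$ at $z$. Equivalently, $z=z(u)$, where $u$ solves

$$F_g(u):=F(u)+T_g(z(u))=\xi.$$

This $u$ is unique, since it equals $z+\xi-T(z)-T_g(z)$. Thus $F_g$ is a Lipschitz bijection of $\mathbb R^d$. Its Jacobian determinant is $J_u(H_g+W_g)\ge0$ almost everywhere, with both matrices evaluated at $z(u)$. The change of variables formula for Lipschitz maps [9, Section 3.3] gives

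$$
P_\xi(x^g\in U)=\int\mathbf 1\{x(u)\in U\}\,J_u(H_g+W_g)\,\rho(F_g(u))\,du.
$$

Now apply Lemma 2 and the inequality $\rho(F_g(u))\ge e^{-\gamma/\sigma}\rho(F(u))$. □

The next lemma is known. It combines the support constraint bound of [3] with the sampling argument of Clarkson and Shor [7].

**Lemma 4.** *Let $\Phi$ be continuous and strictly convex on $K_x$. Let $C_1,\dots,C_M$ be closed convex subsets of $K_x$ with a common point. For $I\subset\{1,\dots,M\}$, let $x_I$ minimize $\Phi$ over $K_x\cap\bigcap_{i\in I}C_i$. Call an index set $S$ violated if $x_{S^c}\notin C_i$ for all $i\in S$. There are at most $2^{n+k}$ violated sets of size $k$, and at most $n$ of size one.*

**Proof** The convex sets $\{x\in K_x:\Phi(x)<\Phi(x_I)\}$ and $C_i$, $i\in I$, have empty intersection. By Helly's theorem, so does a subfamily of at most $n+1$ of them. This subfamily must include the first set, because the $C_i$ have a common point. Hence $I$ has a subset $B(I)$ of size at most $n$ with $x_{B(I)}=x_I$. If $\{i\}$ is violated, then $i\in B(\{1,\dots,M\})$, which proves the last claim.

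Now choose $I$ uniformly among all subsets of $\{1,\dots,M\}$. For a violated set $S$ of size $k$, the event $B(S^c)\subset I\subset S^c$ has probability at least $2^{-n-k}$. On this event $x_I=x_{S^c}$, so $S=\{i:x_I\notin C_i\}$. The events belonging to different $S$ are therefore disjoint. □

We now average over the sample. For a nonnegative quantity $f$ that depends on $u$ and on the sample, write

$$\langle f\rangle=E\int f\,\rho(F(u))\,du.$$

Inside these brackets, $V$ stands for $V(x(u))$. The equality case of Lemma 3 gives

$$
P(V(x^N)>v)=\langle\mathbf 1\{V>v\}\,J_u(0)\rangle,\qquad E\,V(x^N)=\langle V J_u(0)\rangle. \tag{4}
$$

Fix the sample and a point $u$ with $V(x(u))>0$. Let $\tilde W_1,\tilde W_2,\dots$ be independent, each distributed as $W_\omega(z(u))$ conditioned on $x(u)\notin C(\omega)$. Define

$$R_u(k)=E\,J_u(\tilde W_1+\dots+\tilde W_k),\qquad k=0,1,2,\dots$$

If $V(x(u))=0$, set $R_u(k)=J_u(0)$.

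**Lemma 5.** *The sequence $R_u(k)$ is nonnegative, is given by a polynomial in $k$ of degree at most $r$, and has $R_u(0)=J_u(0)$. Moreover,*

$$
\langle VR_u(1)\rangle\le\frac{e^\epsilon n}{N+1},\qquad\langle V^kR_u(k)\rangle\le2^{n+1}\Big(\frac{e^\epsilon k}{N}\Big)^k\quad(k\ge1). \tag{5}
$$

**Proof** Nonnegativity follows from Lemma 2. Expand a monomial of degree $j\le r$ in the entries of $\tilde W_1+\dots+\tilde W_k$, and group its terms according to which summation indices coincide. A pattern with $i\le j$ distinct indices occurs $k(k-1)\cdots(k-i+1)$ times. Its expectation is finite and does not depend on $k$. By Lemma 2, $R_u(k)$ is therefore a polynomial of degree at most $r$ on all integers $k\ge0$.

Draw $k$ further scenarios $\omega_{N+1},\dots,\omega_{N+k}$, and apply Lemma 3 with

$$g=\frac1N\sum_{j=1}^k\ell(\cdot,\cdot,\omega_{N+j}),\qquad U=\{x:x\notin C(\omega_{N+j})\text{ for }j=1,\dots,k\},$$

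and $\gamma=kL/N$. The new scenarios thus enter the average, but their constraints are not imposed. For fixed $u$, the probability that $x(u)\in U$ is $V(x(u))^k$. Given that event, the new scenarios are independent, each with the conditional law used to define $R_u$. Taking expectations, we obtain

$$\langle V^kR_u(k)\rangle\le e^{k\epsilon}P(x^g\in U).$$

The point $x^g$ minimizes over $C^N$ the function $\Phi$ obtained by maximizing the enlarged objective over $\Lambda$. This function is continuous and strictly convex, and it is symmetric in all $N+k$ scenarios. The event $x^g\in U$ says that the last $k$ indices form a violated set. By exchangeability, its probability is the expected number of violated sets of size $k$, divided by $\binom{N+k}{k}$.

For $k=1$, Lemma 4 bounds this probability by $n/(N+1)$. In general it gives the bound $2^{n+k}k!/N^k$. The inequality $k!\le2(k/2)^k$ completes the proof. □

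## 4. Application of the theory to SOESC

Formula (4) involves $R_u(0)$, whereas (5) controls $R_u(k)$ only for $k\ge1$. Since the degree of $R_u$ is at most $2n$, we can pass from one to the other by extrapolation. This yields the main result.

**Theorem 1.** *Assume [A1] and [A2]. Let $x^N$ solve (3) with a perturbation at scale $\sigma>0$, and let $0<\beta<1$. With probability at least $1-\beta$ over the sample and the perturbation,*

$$
V(x^N)\le\frac{11}{N}\Big(7n+2+\log_2\frac1\beta+(n+p)\max\Big\{0,\ \log_2\frac{L}{N\sigma}\Big\}\Big).
$$

*In particular, the last term vanishes when $\sigma\ge L/N$.*

**Proof** By Lemma 1, it suffices to treat the smoothed problem. Suppose first that $\sigma\ge L/N$, so that $\epsilon\le1$. Let $m\ge1$ be an integer. Lagrange interpolation at the nodes $m,\dots,m+r$ gives $R_u(0)=\sum_{j=0}^r\alpha_jR_u(m+j)$, where

$$
|\alpha_j|=\frac{\prod_{0\le i\le r,\ i\ne j}(m+i)}{j!\,(r-j)!}\le\binom{m+r}{r}\binom rj.
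$$

Hence $\sum_j|\alpha_j|\le2^{m+2r}$.

Set $v=4e^\epsilon(m+r)/N$. We use (4), the nonnegativity of $R_u(m+j)$, the inequality $\mathbf 1\{V>v\}\le(V/v)^{m+j}$, and then (5), to obtain

$$
\begin{aligned}
P(V(x^N)>v)&\le\sum_{j=0}^r|\alpha_j|\,v^{-(m+j)}\big\langle V^{m+j}R_u(m+j)\big\rangle\\
&\le2^{m+2r}\,2^{n+1}\,4^{-m}=2^{\,n+1+2r-m}.
\end{aligned}
$$

Choose $m=n+1+2r+\lceil\log_2(1/\beta)\rceil$. The right side is then at most $\beta$. Since $r\le2n$ and $4e<11$, we have $v\le11(7n+2+\log_2(1/\beta))/N$.

Suppose now that $\sigma<\sigma_0=L/N$. Then $\rho_\sigma\le(\sigma_0/\sigma)^d\rho_{\sigma_0}$ everywhere. Apply the first case at scale $\sigma_0$, with $\beta(\sigma/\sigma_0)^d$ in place of $\beta$. □

The constants in Theorem 1 have not been optimized. In expectation, a larger perturbation asymptotically recovers the constant $n$ of [3].

**Theorem 2.** *Assume [A1] and [A2], and let $x^N$ solve (3) with a perturbation at scale $\sigma$.*

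*(a) If $p=0$, then $E\,V(x^N)\le e^{L/(N\sigma)}\,n/(N+1)$.*

*(b) There is a constant $\kappa$, depending only on $n$, such that for all $p$ and all $\sigma\ge2L/\sqrt N$,*

$$E\,V(x^N)\le\frac1N\Big(n+\frac{\kappa L}{\sigma\sqrt N}\Big).$$

**Proof** We again work with the smoothed problem.

(a) Here $r=0$, so $R_u(0)=R_u(1)$. The claim follows from (4) and (5).

(b) Let $\theta=L/(\sigma\sqrt N)\le1/2$, so that $\epsilon=\theta/\sqrt N$. For a new scenario $\omega$, put $q(\tau)=J_u(\tau W_\omega(z(u)))$. By Lemma 2, this is a nonnegative polynomial of degree at most $2n$. Let $\bar q$ be its mean value on $[0,1/\epsilon]$. Lemma 3 with $g=\tau\ell(\cdot,\cdot,\omega)/N$ and $U=\mathbb R^n$ gives $\langle q(\tau)\rangle\le e^{\tau\epsilon}$ for $\tau\ge0$. Thus $\langle\bar q\rangle\le e$ for every $\omega$.

All norms on the polynomials of degree at most $2n$ are equivalent. After rescaling the interval, this gives $|q''|\le\kappa'\epsilon^2\bar q$ on $[0,1/\epsilon]$, with $\kappa'$ depending only on $n$. Compare $q(1)$ with the linear interpolant of $q$ at $0$ and $1/\theta$. Since $1/\theta\le1/\epsilon$ and $q(1/\theta)\ge0$, we get

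$$(1-\theta)\,q(0)\le q(1)+\kappa'\epsilon^2\bar q/\theta.$$

Multiply by $\mathbf 1\{x(u)\notin C(\omega)\}$, average over $\omega$, and apply $\langle\cdot\rangle$. By (4) and (5),

$$(1-\theta)\,E\,V(x^N)\le\frac{e^\theta n}{N+1}+\frac{e\kappa'\theta}{N}.$$

Since $\theta\le1/2$, the claim follows. □

We may also regard $\xi$ as part of the data. Then (2) is plain SAA for the problem with objective $E\phi-c^Tx$ and constraint $E\psi+b=0$.

**Corollary 1.** *Assume [A1] and [A2]. For Lebesgue almost every fixed $(c,b)$, the solutions of (3) satisfy $V(x^N)=O(\log N/N)$ with probability one.*

**Proof** Draw a single $\xi$ at scale $\sigma=L$ and use it for every $N$. Theorem 1 with $\beta=N^{-2}$ and the Borel–Cantelli lemma give the bound for almost every pair consisting of $\xi$ and a sample sequence. The density $\rho_L$ is positive, so Fubini's theorem proves the claim. □

Another way to obtain a feasibility bound is to withhold some samples from the averages and use them only as constraints. Then [4] applies, but only the withheld samples count toward the bound. A bound of order $1/N$ obtained in this way removes a fixed fraction of the data from the averages. In Theorem 1, every sample serves both purposes.

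## 5. Examples showing the need for the perturbation

In both examples the sample mean identifies the sample, a device also found in lower bounds for learning [16]. There are no recourse variables. Let $x=(t,s)\in\mathbb R^p\times\mathbb R$ and $K_x=\{|t|^2\le s\le4\}$, and consider

$$
\min_{x\in K_x}\ s\quad\text{s.t.}\quad E[t-a(\omega)]=0,\quad x\in C(\omega)=\operatorname{conv}\{(t',|t'|^2):t'\in D(\omega)\}\ \ \forall\omega. \tag{6}
$$

Here $|a(\omega)|\le1$, and $D(\omega)$ is a compact subset of the ball $\{|t|\le2\}$ that contains the sphere $\{|t|=2\}$. This has the form (1), with $\Gamma$ the squared distance to $C(\omega)$. We take $\Lambda=\{|\lambda|\le5\}$. Since $\ell=s+\lambda^T(t-a(\omega))$, assumptions [A1] and [A2] hold with $L=6$.

**Lemma 6.** *Let $t^N=\frac1N\sum_ia(\omega_i)-b$. Suppose that $\|\xi\|\le1/2$ and that $t^N\in D(\omega_i)$ for all $i\le N$. Then $x^N=(t^N,|t^N|^2)$, this point solves (2), and $V(x^N)=P_\omega(t^N\notin D(\omega))$.*

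**Proof** Write $c=(c_t,c_s)$. The objective of (3) is $s-c^Tx+\lambda^T(t-t^N)$. Let $\lambda^N=c_t-2(1-c_s)t^N$, which belongs to $\Lambda$ because $|t^N|\le3/2$.

At $\lambda^N$, the objective is $(1-c_s)(s-2t^Tt^N)$ plus a constant. Its unique minimizer over $K_x$ is $(t^N,|t^N|^2)$. This point lies in $C^N$ and satisfies the equality constraint of (2). It therefore solves (2) and forms a saddle point with $\lambda^N$. The $x$-component of every saddle point minimizes the objective at $\lambda^N$, so $x^N$ is unique.

Finally, $x^N$ is an extreme point of $K_x$. It thus belongs to $C(\omega)$ exactly when $t^N\in D(\omega)$. □

**Theorem 3.** *There is a problem (6) with $n=2$, $p=1$, and a unique solution $x^*$, for which plain SAA has the following behavior with probability one: $x^N\to x^*$, and $V(x^N)=1$ for all sufficiently large $N$.*

**Proof** There is a Cantor set $\Omega\subset[0,1]$ that is linearly independent over $\mathbb Q$ [14]. Equip it with a probability measure without atoms. Let $a(\omega)=\omega$ and $\mu=E\omega$, and define

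$$
D_k(\omega)=\Big\{\frac{\omega+\omega'_2+\dots+\omega'_k}{k}:\ \omega'_j\in\Omega\Big\}\cap\big[\mu-k^{-1/3},\ \mu+k^{-1/3}\big],
$$

$$
D(\omega)=\{-2,2,\mu\}\cup\bigcup_{k\ge1}D_k(\omega).
$$

Each $D_k$ has a compact graph, and the intervals shrink to $\mu$. Hence $D$ has a compact graph, and so does $C$, which is therefore measurable. The unique solution of (6) is $x^*=(\mu,\mu^2)$.

By Hoeffding's inequality and the Borel–Cantelli lemma, with probability one the sample mean satisfies $|t^N-\mu|\le N^{-1/3}$ for all large $N$. For such $N$ we have $t^N\in D_N(\omega_i)$ for every $i\le N$. Lemma 6 applies, and $x^N\to x^*$.

Since the measure has no atoms, with probability one $t^N\ne\mu$ for all $N$. If $t^N\in D(\omega)$, then $t^N\in D_k(\omega)$ for some $k$, and so

$$k(\omega_1+\dots+\omega_N)=N(\omega+\omega'_2+\dots+\omega'_k).$$

Linear independence forces $\omega\in\{\omega_1,\dots,\omega_N\}$. This set has probability zero, so $V(x^N)=1$. □

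The example has an infinite event space, so it lies outside the scope of [1, Theorem 1]. The same points $x^N$ result if the expectation constraint is dropped and the objective is replaced by $E[s-2\omega t]$. Thus convexity alone cannot replace the structural hypotheses of [6, 11, 13].

The second example has a finite event space, chosen to depend on $N$.

**Theorem 4.** *Let $p\ge1$ and $1\le m\le N$ be integers, and put $n=p+1$ and $d=n+p$. There is a problem (6) with $2m+1$ scenarios such that, for every scale*

$$\sigma\le\frac{64^{-m/p}}{8dN},$$

*we have $V(x^N)\ge m/(8N)$ with probability at least $1/2$.*

**Proof** Let $\Omega=\{0,1,\dots,2m\}$, where each $j\ge1$ has probability $1/(8N)$. Let $\mathcal K$ be the set of vectors $k=(k_1,\dots,k_{2m})$ of nonnegative integers with sum at most $m$. It has $\binom{3m}{m}\le8^m$ elements. Put $\eta=64^{-m/p}$.

Choose $a(1),\dots,a(2m)$ independently and uniformly in the unit ball of $\mathbb R^p$, and let $w_k=\sum_jk_ja(j)$. For $k\ne k'$, pick $j$ with $k_j\ne k'_j$ and condition on the other vectors. This shows that $|w_k-w_{k'}|\le\eta$ has probability at most $\eta^p=64^{-m}$. There are fewer than $64^m$ pairs, so we can fix the $a(j)$ with all these distances greater than $\eta$.

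The closed balls $B_k$ with center $w_k/N$ and radius $\eta/(2N)$ are then disjoint, and they lie in $\{|t|\le3/2\}$. Set $a(0)=0$ and $D(0)=\{|t|\le2\}$, and for $j\ge1$ set

$$D(j)=\{|t|=2\}\cup\bigcup_{k\in\mathcal K:\ k_j>0}B_k.$$

The expected number of nonzero scenarios in the sample is $m/4$, and $E\|\xi\|=d\sigma\le\eta/(8N)$. By Markov's inequality, with probability at least $1/2$ the vector $k$ of sample counts belongs to $\mathcal K$ and $\|\xi\|\le\eta/(2N)$.

On this event $t^N\in B_k$, so Lemma 6 applies. The point $x^N$ violates every scenario $j\ge1$ with $k_j=0$, and there are at least $m$ of these. □

In Theorem 4 we may take

$$m=\min\Big\{N,\ \Big\lfloor\frac p6\log_2\frac1{8dN\sigma}\Big\rfloor\Big\}$$

whenever this number is positive. Hence, already for $n=2$ and $p=1$, no uniform bound of order $1/N$ holds if $N\sigma\to0$. For $n=p+1$, $L=6$, and $N\sigma\le(64d)^{-2}$, Theorems 1 and 4 determine the worst-case median of $V(x^N)$ up to absolute constants. It is of order

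$$\min\Big\{1,\ \frac{n+p}{N}\log\frac{L}{N\sigma}\Big\}.$$

## 6. Conclusions and future work

Convergence of SAA for SOESC does not imply that its solutions are feasible for new scenarios. Under [A1] and [A2], the failure is confined to a null set of cost vectors and right-hand sides, and a perturbation at scale $L/N$ recovers the order of the classical scenario bound.

We do not know whether the constant $n$ in Theorem 2(b) persists for scales between $L/N$ and $L/\sqrt N$, as it does when $p=0$. We also do not know whether the factor $n+p$ in the logarithmic term can be replaced by $n$ when $p$ is much larger than $n$. It would be useful to weaken [A2] to an integrable Lipschitz modulus.

## References

[1] M. Anitescu and J. R. Birge, *Convergence of stochastic average approximation for stochastic optimization problems with mixed expectation and per-scenario constraints*, Preprint ANL/MCS P1562-1108, Argonne National Laboratory.

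[2] G. C. Calafiore, *Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification*, arXiv:2609.01355, 2026.

[3] G. Calafiore and M. C. Campi, *Uncertain convex programs: randomized solutions and confidence levels*, Mathematical Programming, 102 (2005), pp. 25–46.

[4] M. C. Campi and S. Garatti, *The exact feasibility of randomized solutions of uncertain convex programs*, SIAM Journal on Optimization, 19 (2008), pp. 1211–1230.

[5] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, *Differentially private empirical risk minimization*, Journal of Machine Learning Research, 12 (2011), pp. 1069–1109.

[6] R. Chen and J. Luedtke, *On sample average approximation for two-stage stochastic programs without relatively complete recourse*, Mathematical Programming, 196 (2022), pp. 719–754.

[7] K. L. Clarkson and P. W. Shor, *Applications of random sampling in computational geometry, II*, Discrete and Computational Geometry, 4 (1989), pp. 387–421.

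[8] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, *Preserving statistical validity in adaptive data analysis*, in ACM Symposium on Theory of Computing, 2015, pp. 117–126.

[9] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[10] S. Garatti and M. C. Campi, *Risk and complexity in scenario optimization*, Mathematical Programming, 191 (2022), pp. 243–279.

[11] H. Lam and F. Li, *General feasibility bounds for sample average approximation via Vapnik–Chervonenkis dimension*, SIAM Journal on Optimization, 32 (2022), pp. 1471–1497.

[12] T. Lew, R. Bonalli, and M. Pavone, *Sample average approximation for stochastic programming with equality constraints*, arXiv:2206.09963, 2022.

[13] R. P. Liu, *On feasibility of sample average approximation solutions*, SIAM Journal on Optimization, 30 (2020), pp. 2026–2052.

[14] J. Mycielski, *Independent sets in topological algebras*, Fundamenta Mathematicae, 55 (1964), pp. 139–147.

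[15] S. M. Robinson, *Normal maps induced by linear transformations*, Mathematics of Operations Research, 17 (1992), pp. 691–714.

[16] M. Schliserman, U. Sherman, and T. Koren, *The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization*, arXiv:2401.12058, 2024.

[17] W. Wang and S. Ahmed, *Sample average approximation of expected value constrained stochastic programs*, Operations Research Letters, 36 (2008), pp. 515–519.
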